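# A SHORT PROOF OF THE MULTIPLIER RULE FOR EPECs UNDER NORMAL COMPACTNESS IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's multiplier rule for equilibrium problems with equilibrium constraints (EPECs). The spaces are Asplund, the cost and the single-valued part of the constraint are strictly Lipschitzian, and normal compactness is assumed on both levels of the problem. We find approximate minimizers of scalar Lagrangians and apply the fuzzy sum rule to them. The only other variational tool is Ekeland's principle, and no calculus of coderivatives or of normal compactness is needed. One case of the original statement omits a compactness hypothesis on the constraint that its proof uses. We show that this case is false as printed, and we prove the theorem under a weaker form of that hypothesis. Under analogous assumptions, the argument also covers abstract constraints and closed preference relations.

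**Key words.** multiobjective optimization—equilibrium constraints—Lagrange multipliers—fuzzy sum rule—sequential normal compactness—Asplund spaces

*Mathematics Subject Classification:* 90C29, 49J52, 49J53, 49K27

## 1 Introduction

This paper concerns the optimization of a vector cost $f\colon X\times Y\to Z$ over the solutions of

$$0\in q(x,y)+Q(x,y), \tag{1.1}$$

where $q\colon X\times Y\to P$ is single-valued and $Q\colon X\times Y\rightrightarrows P$ is set-valued. Such *generalized equations* go back to Robinson [16] and include variational inequalities and complementarity systems. When optimality for $f$ expresses an equilibrium of Pareto type, the resulting model is an *equilibrium problem with equilibrium constraints* (EPEC).

Mordukhovich [10] obtained necessary conditions for these problems in Asplund spaces. His central result, [10, Theorem 3.4], is a multiplier rule of Fritz John type for strictly Lipschitzian $f$ and $q$ under sequential normal compactness (SNC) assumptions. Theorems 3.5–3.7 of [10] are specializations of it. Its proof starts from a general optimality theorem [12, Theorem 5.59], which rests on the exact extremal principle in product spaces. It then uses a coderivative sum rule, a fuzzy intersection rule, the scalarization formula, and a coderivative estimate for the solution map of (1.1); these are [11, Proposition 3.12, Lemma 3.1, Theorems 3.28 and 4.46]. Two qualification conditions are introduced along the way and later removed by case distinctions.

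Related conditions, allowing more general data than we do, were derived by Bao, Gupta and Mordukhovich [1], Bao and Mordukhovich [2], Mordukhovich [13], and Zheng and Ng [17]. Cuong, Kruger and Thao [4] give a recent streamlined derivation of approximate conditions. These works separate systems of sets and arrive at coderivatives, which must then be scalarized to obtain the rule in question.

Our goal is a proof that works with *scalar Lagrangians*. By optimality, the mapping

$$(x,y,p,\theta)\mapsto\big(f(x,y)-\theta,\ q(x,y)+p\big),$$

restricted to the product of the graph of $Q$ and the ordering set, locally omits values arbitrarily close to its reference value. This yields unit multipliers whose Lagrangians have approximate minimizers on that product. We write the multipliers as their weak\* limit plus a remainder, and only then apply the fuzzy sum rule. This single application produces all the terms of the multiplier rule, together with the sequences needed to prove nontriviality. No solution map, intersection rule, or qualification condition enters the argument.

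The ingredients have a history. The use of Ekeland's principle to produce multipliers goes back to Ekeland [6] and Clarke [3]; see Kruger and Mehlitz [9] for its combination with the fuzzy sum rule. Durea and Strugariu [5] exploit the incompatibility of optimality and openness in vector optimization. Our Lemma 3.1 is a scalar form of the Fréchet coderivative criterion for openness; cf. [8] and [11, Theorem 4.1]. Lemma 3.2 and the splitting of the multiplier come from the proof of the scalarization formula; see Mordukhovich and Shao [14] and [11, Subsection 3.1.3]. Both lemmas are proved below. The fuzzy sum rule is equivalent to the approximate extremal principle [11, Chapter 2], so our foundation is the same as that of [10]. Our contribution is to remove the calculus that lay between this foundation and the theorem.

The statement itself needs one correction. In [10, Theorem 3.4], the requirement that $Q$ be SNC or $P$ be finite-dimensional is printed only in case (b), although the proof there uses it in both cases. *Without a requirement of this kind, case (a) is false*; see Example 4.4. In both cases we assume that $Q^{-1}$ is strongly partially SNC, which follows from either of the two original alternatives. Thus we obtain case (b) as printed and case (a) with its missing hypothesis restored.

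Section 2 lists the definitions and the standard facts that we use. Section 3 proves the two lemmas. Section 4 treats generalized order optimality and contains the main result, Theorem 4.3. Section 5 adapts its proof to closed preferences. The exact penalization results of [10, Section 5] are not considered here.

Throughout the paper all spaces are *Asplund*, that is, Banach spaces whose separable subspaces have separable duals. We write $W:=X\times Y$ and $w:=(x,y)$. Products carry the sum norm, so their duals carry the maximum norm. The symbol $\xrightarrow{w^*}$ denotes weak\* convergence, and $\langle z^*,f\rangle$ is the function $w\mapsto\langle z^*,f(w)\rangle$.

## 2 Preliminaries from Variational Analysis

The following definitions agree with those of [10, 11] in our setting. Let $C\subset E$ be locally closed and let $\varphi\colon E\to\mathbb R$ be locally Lipschitzian. The *Fréchet normal cone* at $u\in C$ and the *Fréchet subdifferential* at $u\in E$ are

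$$\widehat N(u;C):=\Big\{u^*\in E^*\ \Big|\ \limsup_{C\ni u'\to u}\frac{\langle u^*,u'-u\rangle}{\|u'-u\|}\le0\Big\},$$

$$\widehat\partial\varphi(u):=\Big\{u^*\in E^*\ \Big|\ \liminf_{u'\to u}\frac{\varphi(u')-\varphi(u)-\langle u^*,u'-u\rangle}{\|u'-u\|}\ge0\Big\}.$$

The *limiting normal cone* $N(\bar u;C)$ consists of the weak\* limits of sequences $u_k^*\in\widehat N(u_k;C)$ with $u_k\to\bar u$ in $C$. The *limiting subdifferential* $\partial\varphi(\bar u)$ is obtained from $\widehat\partial\varphi$ in the same way. The *normal coderivative* of a mapping $F\colon W\rightrightarrows V$ with locally closed graph is

$$D_N^*F(\bar w,\bar v)(v^*):=\{w^*\in W^*\mid (w^*,-v^*)\in N((\bar w,\bar v);\operatorname{gph}F)\},$$

where $\bar v$ is omitted if $F$ is single-valued.

We use some immediate consequences of these definitions without comment. Fréchet subgradients of an $\ell$-Lipschitzian function have norm at most $\ell$, and those of the norm at a nonzero point have norm one. The components of a Fréchet normal to a product are Fréchet normals to the factors. Also,

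$$a^*\in\widehat\partial\langle z^*,f\rangle(w)\ \Longrightarrow\ (a^*,-z^*)\in\widehat N((w,f(w));\operatorname{gph}f). \tag{2.1}$$

A mapping $g\colon W\to V$ is *strictly Lipschitzian* at $\bar w$ if it is Lipschitzian around $\bar w$ and the sequence

$$\frac{g(w_k+t_kh)-g(w_k)}{t_k} \tag{2.2}$$

has a norm convergent subsequence whenever $h\in W$, $w_k\to\bar w$, and $t_k\downarrow0$. By rescaling, it is equivalent to require this only for $h$ near the origin.

A set $C$ is *SNC* at $\bar u$ if every weak\* null sequence $u_k^*\in\widehat N(u_k;C)$ with $u_k\to\bar u$ is norm null. A mapping is SNC if its graph is. The inverse of $F\colon W\rightrightarrows V$ is *strongly partially SNC* (strongly PSNC) at $(\bar v,\bar w)$ if

$$\Big[(w_k^*,v_k^*)\in\widehat N((w_k,v_k);\operatorname{gph}F),\ \ (w_k,v_k)\to(\bar w,\bar v),\ \ (w_k^*,v_k^*)\xrightarrow{w^*}0\Big]\Longrightarrow\|v_k^*\|\to0. \tag{2.3}$$

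Clearly (2.3) holds if $F$ is SNC at $(\bar w,\bar v)$ or if $\dim V<\infty$.

Finite products of Asplund spaces are Asplund, and bounded sequences in their duals have weak\* convergent subsequences [11, 15]. Beyond this, we rely on two results.

**Ekeland's principle** [6]. *Let $\psi\ge0$ be continuous on a complete metric space $(\Gamma,d)$, let $\varepsilon>0$, and let $\psi(\bar\gamma)\le\varepsilon^2$. Then there is $\gamma_0\in\Gamma$ with $d(\gamma_0,\bar\gamma)\le\varepsilon$ that minimizes $\psi+\varepsilon d(\cdot,\gamma_0)$ on $\Gamma$.*

**Fuzzy sum rule** (Fabian [7]; it also follows by iterating [11, Theorem 2.33(b)]). *Let $\bar u$ be a local minimizer of $\varphi_1+\dots+\varphi_n$ on a closed subset $C$ of an Asplund space, where each $\varphi_i$ is Lipschitzian around $\bar u$. For every $\eta>0$ there are points $u_0\in C$ and $u_1,\dots,u_n$, all within $\eta$ of $\bar u$, and elements $u_0^*\in\widehat N(u_0;C)$ and $u_i^*\in\widehat\partial\varphi_i(u_i)$, $i=1,\dots,n$, such that $\|u_0^*+\dots+u_n^*\|\le\eta$.*

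## 3 Two Lemmas on Scalar Lagrangians

The first lemma produces a multiplier from a nearby value that a mapping omits.

**Lemma 3.1 (multipliers from omitted values).** *Let $C\subset E$ be closed, let $G\colon C\to V$ be Lipschitzian, let $\bar u\in C$, and let $0<\varepsilon\le1/4$. Suppose that some $\hat v\notin G(C)$ satisfies $\|G(\bar u)-\hat v\|\le\varepsilon^2$. Then there are $\tilde u\in C$ with $\|\tilde u-\bar u\|\le2\varepsilon$ and a unit vector $v^*\in V^*$ such that $\tilde u$ is a local minimizer on $C$ of*

$$u\mapsto\langle v^*,G(u)\rangle+6\varepsilon\|u-\tilde u\|.$$

**Proof.** Apply Ekeland's principle to $\psi(u,v):=\|v-\hat v\|$ on the closed set $\Gamma:=\operatorname{gph}G$. We obtain a point $\gamma_0=(u_0,v_0)\in\Gamma$, within $\varepsilon$ of $(\bar u,G(\bar u))$, that minimizes $\psi+\varepsilon\|\cdot-\gamma_0\|$ on $\Gamma$.

Since $v_0\ne\hat v$, all subgradients of $\psi$ near $\gamma_0$ have the form $(0,e^*)$ with $\|e^*\|=1$. Those of the second summand have norm at most $\varepsilon$. The fuzzy sum rule with $\eta<\min\{\varepsilon,\|v_0-\hat v\|\}$ therefore gives $\tilde u\in C$ within $2\varepsilon$ of $\bar u$ and

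$$(u^*,-v^*)\in\widehat N((\tilde u,G(\tilde u));\Gamma)\quad\text{with}\quad\|u^*\|\le2\varepsilon,\quad\|v^*\|\ge1-2\varepsilon\ge\tfrac12.$$

As $G$ is Lipschitzian, the definition of $\widehat N$ shows that, for all $u\in C$ near $\tilde u$,

$$\langle v^*,G(u)-G(\tilde u)\rangle\ge\langle u^*,u-\tilde u\rangle-\varepsilon\|u-\tilde u\|\ge-3\varepsilon\|u-\tilde u\|.$$

Dividing by $\|v^*\|$ completes the proof. $\triangle$

The second lemma allows us to discard the weak\* null part of a multiplier.

**Lemma 3.2 (weak\* null multipliers).** *Let $g\colon W\to V$ be strictly Lipschitzian at $\bar w$. If $w_k\to\bar w$, $v_k^*\xrightarrow{w^*}0$, and $c_k^*\in\widehat\partial\langle v_k^*,g\rangle(w_k)$, then $c_k^*\xrightarrow{w^*}0$.*

**Proof.** Fix $h\in W$. By the definition of $\widehat\partial$, we can choose $t_k\downarrow0$ so that the quotients $\Delta_k$ in (2.2) satisfy

$$\langle c_k^*,h\rangle\le\langle v_k^*,\Delta_k\rangle+1/k.$$

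Every subsequence of $\{\Delta_k\}$ has a norm convergent subsequence, while $\{v_k^*\}$ is bounded and weak\* null. Hence $\langle v_k^*,\Delta_k\rangle\to0$, and so $\limsup_k\langle c_k^*,h\rangle\le0$. The same holds for $-h$. $\triangle$

## 4 Necessary Conditions for EPECs under Generalized Order Optimality

We use the solution concept of [10, Definition 3.1].

**Definition 4.1 (generalized order optimality).** *Let $f\colon W\to Z$, $0\in\Theta\subset Z$, and $\Omega\subset W$. A point $\bar w\in\Omega$ is* LOCALLY $(f,\Theta,\Omega)$-OPTIMAL *if, for some neighborhood $U$ of $\bar w$ and some sequence $z_k\to0$ in $Z$,*

$$f(w)-f(\bar w)\notin\Theta-z_k\quad\text{whenever }w\in\Omega\cap U\text{ and }k\in\mathbb N. \tag{4.1}$$

Put $\bar z:=f(\bar w)$. We first illustrate the method on an abstract constraint set. With $\Omega=\operatorname{gph}S$, the next statement is the coderivative condition of [10, Theorem 3.2]. The main theorem does not depend on it.

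**Theorem 4.2 (abstract constraints).** *Let $\bar w$ be locally $(f,\Theta,\Omega)$-optimal, where $f$ is Lipschitzian around $\bar w$, and where $\Omega$ and $\Theta$ are locally closed around $\bar w$ and $0$, respectively. Suppose that either*

(a) *$\Theta$ is SNC at $0$, or*

(b) *$f^{-1}$ is strongly PSNC at $(\bar z,\bar w)$ and $D_N^*f(\bar w)(0)\cap(-N(\bar w;\Omega))=\{0\}$.*

*Then $0\in D_N^*f(\bar w)(z^*)+N(\bar w;\Omega)$ for some nonzero $z^*\in N(0;\Theta)$.*

**Proof.** Let $C$ be the intersection of $\Omega\times\Theta$ with a small closed ball around $(\bar w,0)$, and let $G(w,\theta):=f(w)-\theta$. By (4.1), $\bar z-z_k\notin G(C)$. Apply Lemma 3.1 with $\varepsilon=\|z_k\|^{1/2}$ for large $k$, and then the fuzzy sum rule. We obtain unit vectors $z_k^*$, Fréchet subgradients $a_k^*$ of $\langle z_k^*,f\rangle$ at points tending to $\bar w$, and Fréchet normals $(w_k^*,\theta_k^*)$ to $\Omega\times\Theta$ at points tending to $(\bar w,0)$, such that

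$$\|a_k^*+w_k^*\|\to0,\qquad\|\theta_k^*-z_k^*\|\to0.$$

These sequences are bounded, so $(a_k^*,z_k^*)\xrightarrow{w^*}(a^*,z^*)$ along a subsequence. Using (2.1), we get

$$a^*\in D_N^*f(\bar w)(z^*),\qquad-a^*\in N(\bar w;\Omega),\qquad z^*\in N(0;\Theta).$$

Suppose that $z^*=0$. In case (a), $\|\theta_k^*\|\to0$ and hence $\|z_k^*\|\to0$. In case (b), $a^*=0$, and (2.1) and (2.3) give $\|z_k^*\|\to0$. Both contradict $\|z_k^*\|=1$. $\triangle$

We now turn to the constraint (1.1), whose feasible set is

$$\Omega:=\{w\in W\mid0\in q(w)+Q(w)\}. \tag{4.2}$$

**Theorem 4.3 (multiplier rule for EPECs).** *Let $f\colon W\to Z$, $q\colon W\to P$, and $Q\colon W\rightrightarrows P$ act between Asplund spaces, and let $\bar w$ be locally $(f,\Theta,\Omega)$-optimal for the set (4.2). Put $\bar z:=f(\bar w)$ and $\bar p:=-q(\bar w)$. Assume that:*

(i) *$f$ and $q$ are strictly Lipschitzian at $\bar w$;*

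(ii) *$\operatorname{gph}Q$ is locally closed around $(\bar w,\bar p)$, and $Q^{-1}$ is strongly PSNC at $(\bar p,\bar w)$; the latter holds if $Q$ is SNC at $(\bar w,\bar p)$ or $\dim P<\infty$;*

(iii) *$\Theta$ is locally closed around $0$, and either* (a) *$\Theta$ is SNC at $0$, or* (b) *$f^{-1}$ is strongly PSNC at $(\bar z,\bar w)$.*

*Then there is a nonzero pair $(z^*,p^*)\in Z^*\times P^*$ such that $z^*\in N(0;\Theta)$ and*

$$0\in\partial\langle z^*,f\rangle(\bar w)+\partial\langle p^*,q\rangle(\bar w)+D_N^*Q(\bar w,\bar p)(p^*). \tag{4.3}$$

**Proof.** *Step 1: the multipliers.* Write $u=(w,p,\theta)$ and $\bar u:=(\bar w,\bar p,0)$, and define

$$G(u):=\big(f(w)-\theta,\ q(w)+p\big).$$

Let $C$ be the intersection of $\operatorname{gph}Q\times\Theta$ with a closed ball around $\bar u$. Take the ball so small that $C$ is closed, $G$ is Lipschitzian on $C$, and $w\in U$ for all $u\in C$. Then $G(\bar u)=(\bar z,0)$, while $(\bar z-z_k,0)\notin G(C)$ by (4.1).

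For large $k$, apply Lemma 3.1 with $\varepsilon_k:=\|z_k\|^{1/2}>0$. We obtain points $u_k\to\bar u$ in $C$ and unit vectors $(z_k^*,p_k^*)$ such that $u_k$ is a local minimizer on $C$ of

$$L_k(u):=\langle z_k^*,f(w)-\theta\rangle+\langle p_k^*,q(w)+p\rangle+6\varepsilon_k\|u-u_k\|. \tag{4.4}$$

Passing to a subsequence, let $(z_k^*,p_k^*)\xrightarrow{w^*}(z^*,p^*)$.

*Step 2: the inclusions.* The function $L_k$ is the sum of the four functions of $w$

$$\langle z^*,f\rangle,\qquad\langle p^*,q\rangle,\qquad\langle z_k^*-z^*,f\rangle,\qquad\langle p_k^*-p^*,q\rangle \tag{4.5}$$

and the function $\langle p_k^*,p\rangle-\langle z_k^*,\theta\rangle+6\varepsilon_k\|u-u_k\|$. All subgradients of this last function lie within $6\varepsilon_k$ of $(0,p_k^*,-z_k^*)$.

Apply the fuzzy sum rule to these five summands with $\eta=\varepsilon_k$. For large $k$ the resulting points lie in the interior of the ball defining $C$. We thus obtain Fréchet subgradients $a_k^*,b_k^*,c_k^*,d_k^*$ of the respective functions (4.5), taken at points tending to $\bar w$, and normals

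$$(w_k^*,-\pi_k^*)\in\widehat N((w_k,p_k);\operatorname{gph}Q),\qquad\theta_k^*\in\widehat N(\theta_k;\Theta) \tag{4.6}$$

at points $(w_k,p_k,\theta_k)\to\bar u$, such that

$$\|a_k^*+b_k^*+c_k^*+d_k^*+w_k^*\|\to0,\qquad\|\pi_k^*-p_k^*\|\to0,\qquad\|\theta_k^*-z_k^*\|\to0. \tag{4.7}$$

By Lemma 3.2, $c_k^*$ and $d_k^*$ are weak\* null. The sequences $a_k^*$ and $b_k^*$ are bounded, so along a subsequence they converge weak\* to some $a^*\in\partial\langle z^*,f\rangle(\bar w)$ and $b^*\in\partial\langle p^*,q\rangle(\bar w)$. Now (4.7) gives

$$(w_k^*,\pi_k^*,\theta_k^*)\xrightarrow{w^*}(-a^*-b^*,\ p^*,\ z^*). \tag{4.8}$$

By (4.6), we have $-a^*-b^*\in D_N^*Q(\bar w,\bar p)(p^*)$, which proves (4.3), and $z^*\in N(0;\Theta)$.

*Step 3: nontriviality.* Suppose that $(z^*,p^*)=0$. Then $a^*=b^*=0$, so the limit in (4.8) is zero. Assumption (ii) yields $\|\pi_k^*\|\to0$, and hence $\|p_k^*\|\to0$.

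In case (a) we have $\|\theta_k^*\|\to0$, and hence $\|z_k^*\|\to0$. In case (b), note that $c_k^*$ is now a Fréchet subgradient of $\langle z_k^*,f\rangle$. By (2.1), the pairs $(c_k^*,-z_k^*)$ are weak\* null Fréchet normals to $\operatorname{gph}f$ at points tending to $(\bar w,\bar z)$, so again $\|z_k^*\|\to0$. Either case contradicts $\|(z_k^*,p_k^*)\|=1$. $\triangle$

The normal form of the rule follows at once. The Fredholm qualification condition [10, (3.16)] says that (4.3) with $z^*=0$ forces $p^*=0$, so under it we have $z^*\ne0$. Also, the choice $P=\{0\}$ and $\operatorname{gph}Q=\Omega\times\{0\}$ gives the subdifferential condition of [10, Theorem 3.2] for strictly Lipschitzian costs, with no qualification condition.

The next example, based on the classical obstruction of an operator with nonclosed range, shows that the compactness assumption in (ii) cannot be deleted in case (a).

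**Example 4.4 (failure without compactness in the constraint).** Let $X=Z=\mathbb R$, $Y=P=\ell^2$, $\Theta=(-\infty,0]$, and $Q\equiv\{0\}$. Define

$$f(x,y):=\sum_{n\ge1}\frac{y_n}{n},\qquad q(x,y):=\Big(\frac{y_n}{n}\Big)_{n\ge1}.$$

Both mappings are bounded and linear, hence strictly Lipschitzian. The sets $\operatorname{gph}Q$ and $\Theta$ are closed, and $\Theta$ is SNC. The feasible set is $\mathbb R\times\{0\}$ and $f$ vanishes on it, so $\bar w=0$ satisfies (4.1) with $z_k=1/k$. Thus all the printed hypotheses of [10, Theorem 3.4(a)] hold.

However, $D_N^*Q(0,0)(p^*)=\{0\}$ for every $p^*\in\ell^2$. Hence (4.3) says that every coordinate of $p^*$ equals $-z^*$. Since $p^*\in\ell^2$, this forces $z^*=0$ and $p^*=0$.

## 5 Necessary Conditions for EPECs with Closed Preferences

Lemma 3.1 is applied separately for each $k$, so the ordering set may vary with $k$. This lets us treat the preferences of [10, Section 4] by the same proof.

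**Definition 5.1 (closed preferences).** *Let $\prec$ be a nonreflexive relation on $Z$, and put $\mathcal L(z):=\{z'\in Z\mid z'\prec z\}$. The relation is* CLOSED *around $\bar z$ if $z\in\operatorname{cl}\mathcal L(z)$ for all $z$ near $\bar z$, and if $z'\prec z$ always implies $\operatorname{cl}\mathcal L(z')\subset\mathcal L(z)$.*

A point $\bar w\in\Omega$ is *locally optimal with respect to* $\prec$ if it has a neighborhood $U$ such that no $w\in\Omega\cap U$ satisfies $f(w)\prec f(\bar w)$. Consider the sequences

$$\theta_k^*\in\widehat N(\theta_k;\operatorname{cl}\mathcal L(z_k))\quad\text{with}\quad(z_k,\theta_k)\to(\bar z,\bar z). \tag{5.1}$$

Their weak\* limits form the *extended normal cone* $N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))$. The mapping $\operatorname{cl}\mathcal L$ is *imagely SNC* (ISNC) at $(\bar z,\bar z)$ if every weak\* null sequence of the form (5.1) is norm null.

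**Theorem 5.2 (multiplier rule for closed preferences).** *Let $\bar w$ be locally optimal on the set (4.2) with respect to a preference that is closed around $\bar z=f(\bar w)$. Assume* (i) *and* (ii) *of Theorem 4.3, and suppose that either* (a) *$\operatorname{cl}\mathcal L$ is ISNC at $(\bar z,\bar z)$, or* (b) *$f^{-1}$ is strongly PSNC at $(\bar z,\bar w)$. Then (4.3) holds for a nonzero pair $(z^*,p^*)$ with $z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))$.*

**Proof.** Choose $z_k\prec\bar z$ with $z_k\to\bar z$, and put $\Theta_k:=\operatorname{cl}\mathcal L(z_k)$. By Definition 5.1, $z_k\in\Theta_k\subset\mathcal L(\bar z)$ for large $k$. Let $K$ be the intersection of $\operatorname{gph}Q$ with a small closed ball around $(\bar w,\bar p)$, let $C_k:=K\times\Theta_k$, and take $G$ as in the proof of Theorem 4.3. Optimality gives $(0,0)\notin G(C_k)$, while $G(\bar w,\bar p,z_k)=(\bar z-z_k,0)$.

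Apply Lemma 3.1 at $(\bar w,\bar p,z_k)$ with $\varepsilon_k:=\|\bar z-z_k\|^{1/2}$. It provides unit vectors $(z_k^*,p_k^*)$ and points $u_k\to(\bar w,\bar p,\bar z)$ that locally minimize (4.4) on $C_k$. Pass to a weak\* convergent subsequence of these vectors. Steps 2 and 3 of the proof of Theorem 4.3 now apply with $\bar u=(\bar w,\bar p,\bar z)$ and with $\Theta_k$ in place of $\Theta$ in (4.6). The normals $\theta_k^*$ then have the form (5.1). Hence their limit $z^*$ lies in $N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))$, and the ISNC property replaces the SNC property in case (a) of Step 3. $\triangle$

Since $f^{-1}$ is strongly PSNC whenever $f$ is SNC, Theorem 5.2 contains the multiplier rule of [10, Theorem 4.4(b)]. It also contains [10, Theorem 4.4(a)] once the SNC assumption on $Q$, which the proof there uses, is restored. Example 4.4, with $\prec$ taken to be $<$ on $\mathbb R$, shows that this case too is false without a compactness assumption on the constraint.
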